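# Removing Unwanted Variation with the Fewest Possible Replicates and Negative Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene expression studies are commonly corrected for unwanted variation with the help of technical replicates and negative control genes. Both are scarce, yet the theory for combining them requires both numbers to tend to infinity. We show that, for $k$ unwanted factors, $k$ extra assays and $k$ negative controls are necessary and sufficient for consistent removal. The biology is unobserved, may have any rank, and may be confounded with the unwanted variation across both samples and genes. We require that it have bounded mean square and that the confounding be incomplete. With $m$ assays, $n$ genes, $d$ extra assays and $n_{\rm c}$ controls, the minimax relative error is of order
$$(nd)^{-1/4}+(mn_{\rm c})^{-1/4}+m^{-1/2}+n^{-1/2}.$$
In contrast, the worst-case error of RUV-III, and of every method that reads the same data, is at least of order $d^{-1/2}+n_{\rm c}^{-1/2}$. The minimax rate is attained by an explicit procedure in which the genuine replicates are used to construct pseudo-replicates from the unreplicated assays. It needs no sample labels and no knowledge of $k$, and it adapts optimally to the spectrum of the biology.

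## 1 Introduction

### 1.1 Background and earlier work

A difference between two assays of the same sample contains no biology, and neither does a negative control gene. The method RUV-III (Molania et al. 2019), which builds on Gagnon-Bartsch and Speed (2012) and Jacob et al. (2016), combines these two observations to estimate the unwanted variation in a whole expression matrix. Jiang, Gagnon-Bartsch and Speed (2023), hereafter JGS, proved that it is consistent. Their theorems require a diverging number of replicate assays, and they require a positive fraction of all genes to be negative controls.

Few studies look like this. Replicates cost money and tissue, and trustworthy controls are hard to find. The example in JGS has 33 spike-ins among 12,600 probesets. The shortage of replicates led Molania et al. (2023) to introduce pseudo-replicates of pseudo-samples (PRPS), which are averages of assays believed to share the same biology. That construction needs biological labels, and its analysis in Section 4 of JGS assumes that the averaged biology really does agree. It is therefore natural to ask how many replicates and controls a study actually needs.

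Existing results suggest that the answer is "many". Gerard and Stephens (2021) showed that RUV methods can be viewed as imputing a missing block of a low-rank matrix, namely the block contaminated by biology. This imputation problem was studied by Cai et al. (2016), Bai and Ng (2021) and Yan and Wainwright (2024). In our notation, the last paper obtains an entrywise mean squared error of order $1/d+1/n_{\rm c}$, together with a matching lower bound.

Other results assume that more is known about the biology. Wang et al. (2017) obtain root-$m$ estimates from a fixed number of controls when the biological covariates are observed and few, in which case the regression residuals play the part of nearly $m$ replicate contrasts. Cao and Ma (2025) obtain optimal batch correction in a Gaussian mixture model with known batch labels. Jacob et al. (2016) fit structured biology and unwanted variation alternately, and assess the result empirically. We know of no earlier consistency result for unobserved, unstructured biology with a bounded number of noisy replicates and controls.

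### 1.2 Overview of the method and the results

Suppose that $m$ assays are run on $s$ distinct samples and that each measures $n$ genes. Let $M$ be the $m\times s$ zero-one matrix that assigns assays to samples. Then $d=m-s$ is the number of extra assays; for example, $d$ samples may each be assayed twice. The model is
$$Y=1_m\mu+B+W\Lambda\alpha+\epsilon .\tag{1}$$
Here $\mu$ is a row vector of gene means and $B=MX\beta$ is the biology, with $X$ and $\beta$ both unknown. The matrices $W$, $\Lambda$ and $\alpha$ are $m\times k$, $k\times k$ and $k\times n$. JGS have $\Lambda=I_k$; a general $\Lambda$ allows some factors to be weak or absent. A subscript c selects the $n_{\rm c}$ control columns, so that $B_{\rm c}=0$.

Write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_r(\cdot)$ for the $r$th largest singular value, and $P_{1^\perp}=I_m-1_m1_m'/m$. The target, and the error of an estimator $\hat L$, are
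$$L=P_{1^\perp}W\Lambda\alpha,\qquad q(\hat L)=\|\hat L-L\|/\sqrt{mn}.$$
When $\Lambda=I_k$, our conditions make $\|L\|$ of order $\sqrt{mn}$, so $q$ has the order of the relative error used by JGS.

Let $\mathcal I$ be the set of unreplicated assays and $\mathcal J$ the set of non-control genes. We call the submatrix $Y_{\mathcal{IJ}}$ the *main block*. RUV-III adjusts the main block but never reads it when estimating $L$, because there the biology and the unwanted variation cannot be told apart. Our starting point is that they need not be told apart for the block to be useful. A replicate contrast is a combination of the rows of $\alpha$ plus noise. The combination lies near the leading row space of the main block, and the noise is almost orthogonal to that space. Regressing the contrast on the unreplicated assays therefore removes its noise. In the same way, regressing a control gene on the other genes removes its noise. Once they are free of noise, $k$ contrasts and $k$ controls determine $L$.

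For a low-rank signal, it is known that a submatrix is better denoised with the help of the whole matrix (Leeb 2021). Here $B$ may have full rank, there is no spectral gap, and the dimension of the leading space must grow. The resulting balance between bias and variance produces the exponent $1/4$.

Section 2 gives the procedure and its error. Section 3 gives matching lower bounds. Section 4 shows that the procedure constructs valid pseudo-replicates, and treats differential expression and imperfect replicates and controls. Section 5 draws consequences for design. Proofs are in Section 6.

Several ingredients are classical. Cleaning one measurement with others that have independent errors is the idea of instrumental variables, and is related to half-sibling regression (Schölkopf et al. 2016). Lemma 3 below is a source condition for spectral cut-off (Engl et al. 1996). Our threshold is an empirical critical radius, as in Raskutti et al. (2014). The last step is a pseudoskeleton approximation with a thresholded core (Goreinov et al. 1997; Nakatsukasa 2020).

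## 2 Asymptotic analysis when replicates and controls are few

Throughout, $d\le m/4$ and $n_{\rm c}\le n/2$. This can always be arranged by disregarding some of the replicate and control information. At most $2d$ assays are replicated, so $|\mathcal I|\ge m/2$ and $|\mathcal J|\ge n/2$. Fix $k\ge1$ and $\kappa\ge1$. Let $w_i'$ be the rows of $W$ and $\alpha_j$ the columns of $\alpha$. We assume the following.

**(I)** $B$ and $\Lambda$ are nonrandom, the columns of $B$ lie in the column space of $M$, $B_{\rm c}=0$, $\|B\|_F^2\le\kappa mn$ and $\|\Lambda\|\le1$.

**(II)** The vectors $w_i$ and $\alpha_j$ are mutually independent, with covariance matrices between $\kappa^{-1}I_k$ and $\kappa I_k$. The averages of ${\rm E}|w_i|^4$ over $\mathcal I$ and over its complement are at most $\kappa$. So are the averages of ${\rm E}|\alpha_j|^4$ over $\mathcal J$ and over its complement.

**(III)** The entries of $\epsilon$ are independent of each other and of $(W,\alpha)$, with ${\rm E}\epsilon_{ij}=0$ and ${\rm E}|\epsilon_{ij}|^5\le\kappa$.

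**(IV)** For $i\notin\mathcal I$ and $j\notin\mathcal J$, the vectors $w_i$ and $\alpha_j$ have densities bounded by $\kappa$.

The means of the $w_i$ and $\alpha_j$ are unknown and may differ freely. They may contain batch structure, drift, or any function of the biology. Condition (II) only prevents the biology from determining the unwanted variation completely, much as an overlap condition does in causal inference. The noise variances may depend on both assay and gene.

Condition (IV) is used only to keep $\sigma_k(\alpha_{\rm c})/\sqrt{n_{\rm c}}$, and its analogue for the replicate contrasts, away from zero (Lemma 2). For discrete batch indicators this property may be assumed directly. Our conditions are not nested with those of JGS, who take $W$ fixed, require four moments of the noise and place no bound on $B$.

To describe biology that is simpler than the worst case, call $b=(b_r)_{r\ge1}$ a *profile* if it is nonincreasing, $b_1=1$ and $0\le b_r\le 1/r$. Let $\mathcal P(b)$ be the set of models satisfying (I)–(IV) and
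$$\sigma_r^2(B)\le\kappa mn\,b_r\quad\text{for all }r.$$
For $b_r=1/r$ this follows from (I), so that profile imposes no restriction. Define
$$\psi(N)=\max_{r\ge1}\min(b_r,\,r/N),\qquad \rho^2=\psi(nd)+\psi(mn_{\rm c})+\frac1m+\frac1n .\tag{2}$$
For $N\ge 1$ we have $1/N\le\psi(N)\le N^{-1/2}$. For the unrestricted profile, $\psi(N)\ge N^{-1/2}/2$.

We write $Z=O_{\rm P}(a)$ if, for every $\varepsilon>0$, there is a $K$ depending only on $(\varepsilon,k,\kappa)$ such that ${\rm P}(\|Z\|>Ka)\le\varepsilon$ whenever $m,n\ge K$. The quantity $a$ may be random. All such statements are thus uniform over models, profiles and designs. No relation between $m$ and $n$ is needed.

**The procedure.** For a matrix $A$ and $t>0$, let $r_A(t)$ be the number of singular values exceeding $t$. Let $A^{[t]}$ be the Moore–Penrose inverse of $A$ after the other singular values have been set to zero. Put
$$t_0=m^{-1/2}+n^{-1/2},\qquad t(A,N)=\min\{t\ge t_0:\ r_A(t)\le Nt^2\}.\tag{3}$$
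The minimum exists because $r_A$ is nonincreasing and right-continuous.

Let $H=I_m-1_m1_{\mathcal I}'/|\mathcal I|$, which subtracts the mean of the unreplicated assays, and let $\tilde Y=HY/\sqrt{mn}$. Let the columns of the $m\times d$ matrix $R$ be an orthonormal basis of the orthogonal complement of the column space of $M$. Put $T=\sqrt{m/d}\,R'$, and let $S$ be $\sqrt{n/n_{\rm c}}$ times the control columns of $I_n$. Then $T\tilde Y$ and $\tilde YS$ are the scaled replicate contrasts and the scaled controls. Finally, with $\Pi_{\mathcal I}$ and $\Pi_{\mathcal J}$ denoting coordinate projections, set
$$A=\Pi_{\mathcal I}\tilde Y\Pi_{\mathcal J},\quad A_*=\tilde Y\Pi_{\mathcal J},\quad t_{\rm r}=t(A,nd),\quad t_{\rm c}=t(A_*,mn_{\rm c}).$$

1. *Pseudo-replicates.* Regress the contrasts on the unreplicated assays, obtaining the weights $\Phi_0=T\tilde YA^{[t_{\rm r}]}$. If $d\le n_{\rm c}$, put $\Phi=\Phi_0$. Otherwise, obtain $\Phi$ by multiplying $\Phi_0$ on the left by the projection onto the $n_{\rm c}$ leading left singular vectors of $\Phi_0A$. Put $\hat Z=\Phi\tilde Y$ and $\hat D=\hat ZS$.
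2. *Pseudo-controls.* Regress the controls on the other genes, obtaining the fitted values $\hat C=A_*A_*^{[t_{\rm c}]}\tilde YS$.
3. *Adjustment.* With $t=\max(t_{\rm r},t_{\rm c})$, subtract from $Y$ the matrix
$$\hat L=\sqrt{mn}\,P_{1^\perp}\hat C\hat D^{[t]}\hat Z .\tag{4}$$

The RUV-III estimate is $P_{1^\perp}Y_{\rm c}\hat\alpha_{\rm c}^+\hat\alpha$, where $\hat\alpha$ consists of leading replicate contrasts and $+$ denotes the Moore–Penrose inverse. Thus (4) has the same form, with denoised inputs. It does not involve $k$, $\kappa$, $\Lambda$ or $b$.

**Theorem 1.** *Suppose that $d\ge k$ and $n_{\rm c}\ge k$. For every profile $b$, the estimator (4) satisfies $q(\hat L)=O_{\rm P}(\rho)$ on $\mathcal P(b)$. In particular, under (I)–(IV) alone,*
$$q(\hat L)=O_{\rm P}\left\{(nd)^{-1/4}+(mn_{\rm c})^{-1/4}+m^{-1/2}+n^{-1/2}\right\}.$$

The rate depends on $d$ and $n_{\rm c}$ only through $nd$ and $mn_{\rm c}$, the numbers of replicate *measurements* and control *measurements*. These diverge even when $d=n_{\rm c}=k$. The rank of $\hat L-L$ is at most $\min(d,n_{\rm c})+k$. Hence, if $d$ or $n_{\rm c}$ is bounded, the same rate holds for the root mean square error over all entries.

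The main idea of the proof is as follows. By (II), some unknown combinations of the unreplicated assays, with weights of bounded norm, reproduce $\Lambda\alpha$ and nearly cancel the biology. It follows that discarding the singular values of $A$ below $t$ loses only $O_{\rm P}(t)$ of the unwanted variation, whatever the spectrum looks like. Bounded mean square leaves $O_{\rm P}(t^{-2})$ singular values above $t$. The replicate noise that survives in this many dimensions is of order $(nd\,t^2)^{-1/2}$. The two errors balance at $t=(nd)^{-1/4}$.

## 3 Lower bounds

### 3.1 Arbitrary estimators

**Theorem 2.** *There are positive constants $\kappa_0,c,m_0$, depending only on $k$, such that the following hold for $\kappa\ge\kappa_0$, $m,n\ge m_0$, every design, every profile $b$ and every estimator $\check L$.*

*(a) If $d\ge k$ and $n_{\rm c}\ge k$, then $\sup_{\mathcal P(b)}{\rm P}\{q(\check L)\ge c\rho\}\ge1/5$.*

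*(b) If $d<k$ or $n_{\rm c}<k$, then $\sup_{\mathcal P(b)}{\rm P}\{q(\check L)\ge c\}\ge1/5$.*

The proof uses only normal distributions, unit noise variance and $\Lambda=I_k$. Together with Theorem 1 it gives our main conclusion.

**Corollary 1.** *Let $\kappa\ge\kappa_0$ and $m,n\to\infty$. Uniformly consistent removal of $k$ unwanted factors is possible if and only if, eventually, $d\ge k$ and $n_{\rm c}\ge k$. In that case $\rho$ is the minimax rate on $\mathcal P(b)$, and the single estimator (4) attains it for all profiles simultaneously.*

### 3.2 Estimators that do not read the main block

**Theorem 3.** *Let $\mu=0$, $B=0$, $\Lambda=I_k$, $d,n_{\rm c}\geq1$, and let the entries of $W$, $\alpha$ and $\epsilon$ be independent standard normal variables. For every $\varepsilon>0$ there is a $c>0$ such that, for all large $m$ and $n$, every possibly randomized estimator $\check L$ that does not use $Y_{\mathcal{IJ}}$ satisfies*
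$${\rm P}\left\{q(\check L)\ge c\,(d^{-1/2}+n_{\rm c}^{-1/2})\right\}\ge1-\varepsilon .$$

This covers RUV-III based on the genuine replicates, with any fixed or data-dependent choice of its dimension. It also covers every method that treats the main block as missing. All of them are inconsistent if either $d$ or $n_{\rm c}$ is bounded.

**Note.** Some condition of incomplete confounding is indispensable for Theorem 1. Without the lower bound on the covariance matrices in (II), one could condition on the $w_i$, $i\in\mathcal I$, and the $\alpha_j$, $j\in\mathcal J$, and take $B=-\Pi_{\mathcal I}W\alpha\Pi_{\mathcal J}$. The main block would then be pure noise, and the bound of Theorem 3 would apply, in the worst case, to all estimators.

## 4 Pseudo-replicates without labels

Each row of $\Phi$ lies in the column space of $A$, so it is supported on $\mathcal I$ and sums to zero. Its positive and negative parts therefore define two weighted pseudo-samples. The next result says that, in the limit, these two pseudo-samples have the same biology, while their difference reproduces the unwanted variation of a genuine replicate contrast. This is the property that the theory of PRPS takes as a hypothesis. Put
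$$\rho_{\rm r}^2=\psi(nd)+1/m+1/n .$$

**Theorem 4.** *Under the conditions of Theorem 1,*
$$\Phi=O_{\rm P}(1),\qquad \frac{\Phi B}{\sqrt{mn}}=O_{\rm P}(\rho_{\rm r}),\qquad \frac{\Phi W\Lambda}{\sqrt m}=\frac{R'W\Lambda}{\sqrt d}+O_{\rm P}(\rho_{\rm r}).$$

These pseudo-replicates are all that is needed for differential expression. Let $x\in\mathbb R^m$ be nonrandom, with $1_m'x=0$ and $|x|^2=1/m$. For example, $x_i=\pm1/m$ compares two groups of equal size. We estimate the row vector of effects $\beta_x=x'B$ by
$$\hat\beta_x=x'Y-\sqrt{mn}\,x'\tilde YS\,\hat D^{[t_{\rm r}]}\hat Z .$$

**Theorem 5.** *Suppose that $d\ge k$ and $n_{\rm c}\ge k$.*

*(a) On $\mathcal P(b)$, we have $n^{-1}|\hat\beta_x-\beta_x|^2=O_{\rm P}(\rho_{\rm r}^2)$.*

*(b) Suppose also that $m\le n$ and $x_i=\pm1/m$ for all $i$. With constants as in Theorem 2, every estimator $\check\beta$ satisfies $\sup_{\mathcal P(b)}{\rm P}(n^{-1}|\check\beta-\beta_x|^2\ge c\rho_{\rm r}^2)\ge1/5$.*

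Thus, for a given comparison, controls beyond the first $k$ do not affect the rate.

In practice the replicates and controls are imperfect, and the unwanted variation has further small components. We represent all such departures by a matrix $\Delta$ added to the right side of (1).

**Theorem 6.** *Suppose that $(W,\alpha,\Delta)$ is independent of $\epsilon$, and that each of*
$$\|\Delta\|/\sqrt{mn},\qquad \|R'\Delta\|/\sqrt{nd},\qquad \|\Delta_{\rm c}\|/\sqrt{mn_{\rm c}}$$
*has expectation at most $\delta$. If $\delta$ is added to $t_0$ in (3), then Theorems 1, 4 and 5(a) hold with $\delta$ added to $\rho$ and to $\rho_{\rm r}$.*

For example, let $\Delta=\sum_{l>k}\lambda_lf_lg_l'$, where the $f_l$ and $g_l$ are independent standard normal vectors. Computing Frobenius norms shows that one may take $\delta^2=\sum_{l>k}\lambda_l^2$. No bound on the rank of $\Delta$ is needed.

## 5 Some consequences for design

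Suppose that $m\le n$ and $d,n_{\rm c}\ge k$. Evaluating (2) gives the following orders for the minimax squared errors.

| Biology | Whole matrix | One balanced comparison |
|---|---|---|
| Bounded rank | $m^{-1}$ | $m^{-1}$ |
| $b_r=r^{-\gamma}$, $\gamma>1$ | $(nd)^{-\frac{\gamma}{\gamma+1}}+(mn_{\rm c})^{-\frac{\gamma}{\gamma+1}}+m^{-1}$ | $(nd)^{-\frac{\gamma}{\gamma+1}}+m^{-1}$ |
| Unrestricted | $(nd)^{-1/2}+(mn_{\rm c})^{-1/2}+m^{-1}$ | $(nd)^{-1/2}+m^{-1}$ |

The term $m^{-1}$ is an oracle rate. The proofs show that it cannot be improved for the whole matrix even if the biology is known, nor for a comparison even if the unwanted variation is known.

For biology of bounded rank, $k$ duplicates and $k$ controls already attain the oracle rate. For unrestricted biology, a comparison is estimated at the oracle rate exactly when $d$ is at least of order $m^2/n$. The whole matrix requires, in addition, that $n_{\rm c}$ be at least of order $m$. By Theorem 3, RUV-III needs $d$ of order $m$ to estimate the whole matrix this accurately.

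The main simulations of JGS illustrate the difference. They have $k=3$, $n=m^2$, $n_{\rm c}\ge2m$ and $d\ge 3m/4$, and the best rate observed for $q$ is $m^{-1/2}$. In the normal case, Theorem 1 gives this rate with *three* duplicated samples, however large $m$ is. It continues to do so when any biology satisfying (I) is added.

These statements concern rates. The constants depend on $k$ and on the conditioning of $R'W$ and $\alpha_{\rm c}$, so a real study should exceed the minimal counts, and we have not examined finite-sample performance numerically. The guarantee in Theorem 5 is an average over genes and does not provide gene-wise $p$-values.

## 6 Appendix: Proofs

We prove the upper bounds directly in the setting of Theorem 6, so that $t_0=m^{-1/2}+n^{-1/2}+\delta$. Taking $\Delta=0$ and $\delta=0$ gives the original statements. Write
$$\tilde Y=\tilde B+\tilde W\Lambda\tilde\alpha+\tilde\Delta+\tilde\epsilon,$$
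where $\tilde W=HW/\sqrt m$, $\tilde\alpha=\alpha/\sqrt n$, and the other tildes denote multiplication by $H/\sqrt{mn}$. Put
$$\tilde W_{\rm r}=T\tilde W=R'W/\sqrt d,\qquad \tilde\alpha_{\rm c}=\tilde\alpha S=\alpha_{\rm c}/\sqrt{n_{\rm c}}.$$
We use the elementary facts $\|H\|\le3$, $TH=T$, $P_{1^\perp}H=P_{1^\perp}$, $T\Pi_{\mathcal I}=0$, $T\tilde B=0$, $\tilde BS=0$ and $\tilde B\Pi_{\mathcal J}=\tilde B$. For any matrix $K$, both $KK^{[t]}$ and $K^{[t]}K$ are orthogonal projections of rank $r_K(t)$, and
$$\|K^{[t]}\|\le1/t,\qquad\|K-KK^{[t]}K\|\le t.\tag{5}$$

### Preliminary lemmas

**Lemma 1 (Vershynin 2011, Theorem 1.1).** *Let $E$ have $l$ columns and independent mean-zero entries with fifth absolute moments at most $\kappa$. If $K$ is nonrandom and has rank at most $r$, then ${\rm E}\|KE\|\le C_\kappa\|K\|(\sqrt r+\sqrt l)$.*

The cited theorem concerns a matrix with $r$ rows and norm at most one; apply it to an orthonormal basis of the row space of $K$. Lemma 1 and the assumption on $\Delta$ give
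$$\tilde\epsilon,\ \ \tilde\Delta,\ \ T\tilde\Delta,\ \ \tilde\Delta S\ =\ O_{\rm P}(t_0).\tag{6}$$
The matrices $T\tilde\epsilon$ and $\tilde\epsilon S$ are *not* small when $d$ and $n_{\rm c}$ are bounded.

**Lemma 2.** *Let $d,n_{\rm c}\ge k$. Then $\tilde W_{\rm r}$ and $\tilde\alpha_{\rm c}$ have rank $k$ almost surely, and $\tilde W$, $\tilde\alpha$, $\tilde W_{\rm r}$, $\tilde\alpha_{\rm c}$, $\tilde W_{\rm r}^+$, $\tilde\alpha_{\rm c}^+$ are all $O_{\rm P}(1)$.*

*Proof.* By (II), the first four matrices have bounded expected squared Frobenius norms.

To bound $\tilde W_{\rm r}^+$, first choose $l\ge d/2$ disjoint pairs $(i,i')$ of assays, each pair belonging to one sample. This is possible because a sample assayed $h$ times supplies $\lfloor h/2\rfloor\ge(h-1)/2$ pairs. The vectors $z=(w_i-w_{i'})/\sqrt2$ are independent, satisfy ${\rm E}zz'\ge\kappa^{-1}I_k$, and have average fourth moment at most $8\kappa$. The pair contrasts are orthonormal and lie in the column space of $R$, so $W'RR'W\ge\sum zz'$. By Chebyshev's inequality,
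$$\sigma_k^2(\tilde W_{\rm r})\ge1/(4\kappa)$$
except with probability $O(1/d)$. Given $\varepsilon$, this settles all $d$ above some $d_0$.

Next, choose a base assay in each replicate set, and choose $k$ of the $d$ remaining replicated assays. Let $K$ be the $k\times k$ matrix of differences between their rows of $W$ and the corresponding base rows. Then $\sigma_k(K)\le\sqrt{2k}\,\sigma_k(R'W)$. By conditioning on the base rows and using (IV), we see that $K$ has a density bounded by $\kappa^k$. This proves the rank assertion, and it gives
$${\rm P}\{\sigma_k(K)\le\gamma\}\le{\rm P}(\|K\|_F>u)+\kappa^k\,{\rm vol}\{K:\|K\|_F\le u,\ \sigma_k(K)\le\gamma\}.$$
For $d\le d_0$, the first term is uniformly small when $u$ is large, by (II). For fixed $u$, the second tends to zero with $\gamma$, because the singular matrices form a null set.

The argument for $\tilde\alpha_{\rm c}^+$ is the same, with the control columns of $\alpha$ in place of the differences. ∎

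**Lemma 3.** *With probability tending to one, there are an $n\times k$ matrix $\theta=\Pi_{\mathcal J}\theta$ and a $k\times m$ matrix $\phi=\phi\Pi_{\mathcal I}$, both $O_{\rm P}(1)$, such that $\tilde\alpha\theta=\phi\tilde W=I_k$ and*
$$\tilde Y\theta=\tilde W\Lambda+O_{\rm P}(t_0),\qquad \phi\tilde Y=\Lambda\tilde\alpha+O_{\rm P}(t_0).\tag{7}$$

*Proof.* Let $V=(\alpha-{\rm E}\alpha)\Pi_{\mathcal J}/\sqrt n$, which is $O_{\rm P}(1)$. By independence and the fourth moment bound,
$$\tilde\alpha V'=\frac1n\sum_{j\in\mathcal J}\alpha_j(\alpha_j-{\rm E}\alpha_j)'=\frac1n\sum_{j\in\mathcal J}{\rm Var}(\alpha_j)+O_{\rm P}(n^{-1/2}).$$
The leading term is at least $I_k/(2\kappa)$. Hence $\theta=V'(\tilde\alpha V')^{-1}$ exists with probability tending to one and is $O_{\rm P}(1)$. Since $\tilde B$ is nonrandom and the columns of $V$ are independent and centered,
$${\rm E}\|\tilde BV'\|_F^2\le k\kappa\|\tilde B\|_F^2/n\le9k\kappa^2/n .$$
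Thus $\tilde B\theta=O_{\rm P}(n^{-1/2})$, and the first half of (7) follows from (6).

Now put $u_i=w_i-{\rm E}w_i$ and $U=\Pi_{\mathcal I}(W-{\rm E}W)/\sqrt m$. Let $\bar w=O_{\rm P}(1)$ be the average of the $w_i$ over $\mathcal I$. Then
$$U'\tilde W=\frac1m\sum_{i\in\mathcal I}u_iw_i'-\Big(\frac1m\sum_{i\in\mathcal I}u_i\Big)\bar w'=\frac1m\sum_{i\in\mathcal I}{\rm Var}(w_i)+O_{\rm P}(m^{-1/2}),$$
and ${\rm E}\|U'\tilde B\|_F^2\le9k\kappa^2/m$. Take $\phi=(U'\tilde W)^{-1}U'$ and argue as before. ∎

Since $\phi HL\theta=\sqrt{mn}\,\Lambda$, Lemmas 2 and 3 also justify the statement about $\|L\|$ in Section 1.2.

**Lemma 4.** *On $\mathcal P(b)$, we have $t_{\rm r}^2=O_{\rm P}\{\psi(nd)+t_0^2\}$ and $t_{\rm c}^2=O_{\rm P}\{\psi(mn_{\rm c})+t_0^2\}$.*

*Proof.* Let $(K,N)$ be $(A,nd)$ or $(A_*,mn_{\rm c})$. Write $\psi=\psi(N)$ and $r=\lfloor N\psi\rfloor+1$. Since $r/N>\psi$, the definition of $\psi$ forces $b_r\le\psi$. By Weyl's inequality and (6),
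$$\sigma_{r+k}(K)\le\sigma_{r+k}(\tilde Y)\le\sigma_r(\tilde B)+\|\tilde\Delta+\tilde\epsilon\|\le3\sqrt{\kappa\psi}+O_{\rm P}(t_0).$$
Let $u$ be the largest of $\sigma_{r+k}(K)$, $t_0$ and $\sqrt{(k+1)\psi}$. Because $N\psi\ge1$,
$$r_K(u)\le r+k-1\le(k+1)N\psi\le Nu^2 .$$
Therefore $t(K,N)\le u$. ∎

**Lemma 5.** *Let $t>0$ be random and let $F,G=O_{\rm P}(1)$. If $C_1=FD+O_{\rm P}(t)$, $Z_1=DG+O_{\rm P}(t)$ and $D_1=D+O_{\rm P}(t)$, then $C_1D_1^{[t]}Z_1=FDG+O_{\rm P}(t)$.*

*Proof.* Write $C_1=FD_1+N_1$ and $Z_1=D_1G+N_2$, where $N_1,N_2=O_{\rm P}(t)$. Then
$$C_1D_1^{[t]}Z_1=FD_1D_1^{[t]}D_1G+FD_1D_1^{[t]}N_2+N_1D_1^{[t]}D_1G+N_1D_1^{[t]}N_2 .$$
By (5), the first term is $FDG+O_{\rm P}(t)$, and each of the others is $O_{\rm P}(t)$. ∎

### Proof of Theorem 4

Let $Q=A^{[t_{\rm r}]}A$. This projection satisfies $\Pi_{\mathcal J}Q=Q$, and by (3) its rank is at most $nd\,t_{\rm r}^2$. Because $H$ uses only the mean over $\mathcal I$, the matrix $A$ is a function of $(W,\alpha,\Delta)$ and the noise in the main block. The same is then true of $t_{\rm r}$ and $Q$. On the other hand, $T\tilde\epsilon=R'\epsilon/\sqrt{nd}$ involves only the noise of the at most $2d$ replicated assays. Applying Lemma 1 conditionally to the transpose of those rows gives
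$$T\tilde\epsilon Q=O_{\rm P}\left\{\frac{\sqrt{nd}\,t_{\rm r}+\sqrt{2d}}{\sqrt{nd}}\right\}=O_{\rm P}(t_{\rm r}).\tag{8}$$

By $T\tilde B=0$, (6) and (7),
$$T\tilde Y=\tilde W_{\rm r}\Lambda\tilde\alpha+T\tilde\epsilon+O_{\rm P}(t_0)=\tilde W_{\rm r}\phi\tilde Y+T\tilde\epsilon+O_{\rm P}(t_0).$$
Since $\phi\tilde Y\Pi_{\mathcal J}=\phi A$, we obtain $T\tilde Y\Pi_{\mathcal J}=\tilde W_{\rm r}\phi A+N$, where $NQ=O_{\rm P}(t_{\rm r})$ by (8). Using $A^{[t_{\rm r}]}=QA^{[t_{\rm r}]}$, (5) and (7), we find
$$\Phi_0=\tilde W_{\rm r}\phi AA^{[t_{\rm r}]}+NQA^{[t_{\rm r}]}=O_{\rm P}(1),$$
$$\Phi_0A=\tilde W_{\rm r}\phi AQ+NQ=\tilde W_{\rm r}\Lambda\tilde\alpha\Pi_{\mathcal J}+O_{\rm P}(t_{\rm r}).$$
The last leading term has rank at most $k\le n_{\rm c}$. Hence $\|\Phi_0A-\Phi A\|=\sigma_{n_{\rm c}+1}(\Phi_0A)=O_{\rm P}(t_{\rm r})$, and
$$\Phi=O_{\rm P}(1),\qquad \Phi A=\tilde W_{\rm r}\Lambda\tilde\alpha\Pi_{\mathcal J}+O_{\rm P}(t_{\rm r}).\tag{9}$$

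Equation (9) says that the pseudo-samples fit the noise-free contrasts. We must still show that the fit comes from their unwanted variation and not from their biology. Multiply (9) on the right by $\theta$. Since $\Phi=\Phi\Pi_{\mathcal I}$, we have $\Phi A\theta=\Phi\tilde Y\theta$, so (7) yields
$$\Phi\tilde W\Lambda=\tilde W_{\rm r}\Lambda+O_{\rm P}(t_{\rm r}).\tag{10}$$
Substituting this back into (9) gives
$$\Phi\tilde B=\Phi\tilde B\Pi_{\mathcal J}=\Phi A-\Phi\tilde W\Lambda\tilde\alpha\Pi_{\mathcal J}+O_{\rm P}(t_0)=O_{\rm P}(t_{\rm r}).\tag{11}$$
The rows of $\Phi$ sum to zero, so $\Phi H=\Phi$. The theorem now follows from (9)–(11) and Lemma 4. ∎

### Proof of Theorems 1, 5(a) and 6

Define
$$D=\tilde W_{\rm r}\Lambda\tilde\alpha_{\rm c},\qquad F=\tilde W\tilde W_{\rm r}^+,\qquad G=\tilde\alpha_{\rm c}^+\tilde\alpha .$$
By Lemma 2, $F,G=O_{\rm P}(1)$ and
$$FD=\tilde W\Lambda\tilde\alpha_{\rm c},\qquad DG=\tilde W_{\rm r}\Lambda\tilde\alpha,\qquad FDG=\tilde W\Lambda\tilde\alpha .$$
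We verify the three hypotheses of Lemma 5.

First, (6), (10) and (11) give
$$\hat Z=DG+O_{\rm P}(t_{\rm r}).\tag{12}$$

Second, since $\tilde BS=0$,
$$\tilde YS=\tilde W\Lambda\tilde\alpha_{\rm c}+\tilde\epsilon S+O_{\rm P}(t_0),\qquad \tilde\epsilon S=H\epsilon_{\rm c}/\sqrt{mn_{\rm c}}.\tag{13}$$
The matrix $\Phi$ is computed from the non-control genes alone, so it is independent of $\epsilon_{\rm c}$. Its rank is at most $n_{\rm c}$. Lemma 1, applied conditionally, gives $\Phi\tilde\epsilon S=O_{\rm P}(m^{-1/2})$. By (10) and (13),
$$\hat D=D+O_{\rm P}(t_{\rm r}).\tag{14}$$

Third, let $P=A_*A_*^{[t_{\rm c}]}$. The pair $(P,t_{\rm c})$ is independent of $\epsilon_{\rm c}$, and $P$ has rank at most $mn_{\rm c}t_{\rm c}^2$. Lemma 1 gives $P\tilde\epsilon S=O_{\rm P}(t_{\rm c})$. By (7), $\tilde W\Lambda=A_*\theta+O_{\rm P}(t_0)$, and so (5) gives $(I_m-P)\tilde W\Lambda=O_{\rm P}(t_{\rm c})$. Applying $P$ to (13), we obtain
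$$\hat C=FD+O_{\rm P}(t_{\rm c}).$$

Lemma 5 now yields $\hat C\hat D^{[t]}\hat Z=\tilde W\Lambda\tilde\alpha+O_{\rm P}(t)$. As $\sqrt{mn}\,P_{1^\perp}\tilde W\Lambda\tilde\alpha=L$, Lemma 4 shows that $q(\hat L)=O_{\rm P}(\rho+\delta)$.

For the comparison, let $u=\sqrt m\,x$. This is a unit vector with $u'H=u'$. By Lemma 1, $u'\tilde\epsilon S=O_{\rm P}(m^{-1/2})$, so (13) gives $u'\tilde YS=u'FD+O_{\rm P}(t_0)$. Apply Lemma 5 with $t_{\rm r}$ and $u'F$, using (12) and (14). The result is
$$\hat\beta_x/\sqrt n=u'\tilde Y-u'\tilde YS\hat D^{[t_{\rm r}]}\hat Z=u'\tilde B+O_{\rm P}(t_{\rm r})=\beta_x/\sqrt n+O_{\rm P}(\rho_{\rm r}+\delta).$$
This completes the proofs. ∎

### Proof of Theorem 3

Independent randomization can be conditioned upon, so we ignore it. We prove a slightly more general statement. Let $\mathcal K$ be a nonempty set, and suppose that one of the following holds.

(i) $\mathcal K$ is a set of assays, and $\check L$ uses the genes in $\mathcal J$ only through the assays in $\mathcal K$.

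(ii) $\mathcal K$ is a set of genes, and $\check L$ uses the assays in $\mathcal I$ only through the genes in $\mathcal K$.

We claim that
$$1/q^2(\check L)=O_{\rm P}(|\mathcal K|).\tag{15}$$

In case (i), condition on $W$, $\alpha_{\rm c}$, $Y_{\rm c}$ and the rows of $Y$ in $\mathcal K$. This fixes $\check L$. The $\alpha_j$, $j\in\mathcal J$, are then independent and normal, with covariance matrix $(I_k+W_{\mathcal K}'W_{\mathcal K})^{-1}$. Let $e_1$ be the first coordinate vector of $\mathbb R^k$, and put $f=P_{1^\perp}We_1$ and $u=f/|f|$. Since $|W'u|\ge|f|$, the coordinates in $\mathcal J$ of $u'L=u'W\alpha$ are independent and normal with a common variance
$$v\ge|f|^2/(1+\|W_{\mathcal K}\|_F^2).$$
A noncentral chi-square variable is stochastically larger than the central one. So, conditionally, $\|\check L-L\|^2$ is stochastically at least $v\chi^2_{|\mathcal J|}$. Now $|f|^2/m\to1$ in probability and $\|W_{\mathcal K}\|_F^2=O_{\rm P}(|\mathcal K|)$, which proves (15).

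In case (ii), condition on $\alpha$, the replicated rows of $W$ and $Y$, and the columns of $Y$ in $\mathcal K$. Put $f=\alpha'e_1$ and $u=f/|f|$. The variables $w_i'\alpha u$, $i\in\mathcal I$, are then independent and normal with a common variance $v\ge|f|^2/(1+\|\alpha_{\mathcal K}\|_F^2)$. Project $(\check L-L)u$ onto the vectors that are supported on $\mathcal I$ and sum to zero. This shows that $\|\check L-L\|^2$ is stochastically at least $v\chi^2_{|\mathcal I|-1}$, and (15) follows again.

Theorem 3 results from taking $\mathcal K$ to be the replicated assays in (i) and the control genes in (ii). ∎

### Proof of Theorem 2(a) and Theorem 5(b)

Take $\mu=0$, $\Lambda=I_k$ and standard normal noise. We construct joint laws for $(B,W,\alpha)$ and an auxiliary variable $\xi$. In each, $B$ is a function of $\xi$, and the conditional law given $\xi$ belongs to $\mathcal P(b)$ with probability at least $19/20$. We call such a joint law *admissible*. An event of probability at least $1/4$ under an admissible law has probability at least $1/5$ under some member of $\mathcal P(b)$. The primitive random variables in each construction are independent.

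We use a standard fact about normal vectors. If $w\sim N(\bar w,I_k)$ and $g\sim N(0,I_r)$ are independent and $\Gamma$ is a fixed $r\times k$ matrix, then $w$ given $g-\Gamma w$ is normal, with
$${\rm Var}(w\mid g-\Gamma w)=(I_k+\Gamma'\Gamma)^{-1}.\tag{16}$$
We also use the following form of Assouad's argument (see Tsybakov 2009).

**Lemma 6.** *Let $\omega$ be uniform on $\{-1,1\}^r$, and let $\omega$, $\epsilon$ and a random element $\mathcal S$ be independent. Suppose that $Y=Y_0+\sum_l\omega_lG_l+\epsilon$, where $Y_0$ and the $G_l$ are functions of $\mathcal S$ and ${\rm E}\|G_l\|_F^2\le1/16$. Let $v_1,\dots,v_r$ be fixed orthogonal vectors of equal length, and put $v=\sum_l\omega_lv_l$. Then every estimator $\check v(Y,\mathcal S)$ satisfies ${\rm P}(|\check v-v|^2\ge|v|^2/10)\ge1/3$.*

*Proof.* Estimate $\omega_l$ by the sign of $\langle\check v,v_l\rangle$. Even given $\mathcal S$ and the other signs, the probability of an error is at least
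$${\rm P}\{N(0,1)>\|G_l\|_F\}\ge0.5-0.4\|G_l\|_F .$$
The expected fraction of errors is therefore at least $0.4$. Hence the fraction is at least $0.1$ with probability at least $1/3$. Each error contributes at least $|v|^2/r$ to $|\check v-v|^2$. ∎

It suffices to prove the bound of Theorem 2(a) separately for each of the four terms of $\rho^2$.

*The terms $1/m$ and $1/n$.* The model of Theorem 3 belongs to $\mathcal P(b)$ when $\kappa_0$ is large. Apply (15) with $\mathcal K$ the set of all assays, and then with $\mathcal K$ the set of all genes.

*The term $\psi(nd)$.* Let $r$ attain the maximum that defines $\psi(nd)$. If $r>\min(m,n)/4$, then $\psi(nd)\le1/r<4/\min(m,n)$, and the previous case applies. Otherwise put $a=\psi(nd)/64$.

Choose $r$ disjoint subsets of $\mathcal J$, each of size $h=2\lfloor|\mathcal J|/(2r)\rfloor\ge n/(4r)$. Let $V$ be the $r\times n$ matrix whose $l$th row is supported on the $l$th subset, with entries $\pm\sqrt{na/h}$, half of each sign. Let $\tau=\omega/\sqrt r$, with $\omega$ uniform on $\{-1,1\}^r$. Then $VV'=naI_r$, and the entries of $\tau'V$ are at most $2\sqrt a\le1$ in absolute value.

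Fix signs $\pi_1,\dots,\pi_m$. Let $w_i\sim N(\pi_ie_1,I_k)$ and $f=We_1$. Let $\alpha^0$ ($k\times n$) and $K^0$ ($m\times r$) be standard normal matrices. Define
$$K=\Pi_{\mathcal I}(K^0-f\tau'),\qquad B=KV,\qquad\alpha=\alpha^0+e_1\tau'V,\qquad\xi=(\omega,K).$$

We check that this law is admissible. Given $\xi$, the $w_i$ and $\alpha_j$ are independent and normal. By (16), the covariance matrix of $w_i$ is $(I_k+e_1e_1')^{-1}$ for $i\in\mathcal I$. All the other covariance matrices are $I_k$. The conditional fourth moment averages in (II) have expectations bounded by a constant depending on $k$. So does $\|K\|/\sqrt m$, by Lemma 1 and $r\le m$. Markov's inequality shows that, for large $\kappa_0$, conditions (II)–(IV) and the bound $\|K\|^2\le\kappa m$ hold with probability at least $19/20$. On that event $B$ has rank at most $r$, and
$$\|B\|^2\le\kappa mna\le\kappa mn\,b_r,\qquad \|B\|_F^2\le\kappa mn\,rb_r\le\kappa mn .$$
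Also $B$ vanishes on the replicated assays and on the controls. Hence (I) and the profile condition hold.

The construction makes the signs cancel on the unreplicated assays:
$$Y=\Pi_{\mathcal I}K^0V+W\alpha^0+(I_m-\Pi_{\mathcal I})f\,\tau'V+\epsilon .$$
Lemma 6 applies with $\mathcal S=(W,\alpha^0,K^0)$ and $v=V'\tau$, because
$${\rm E}\|G_l\|_F^2\le4d\cdot na/r\le1/16 .$$
Here $|v|^2=na$. With $\bar f=P_{1^\perp}f$, the target is $L=P_{1^\perp}W\alpha^0+\bar fv'$. Any estimator $\check L$ gives an estimator $\check v=(\check L-P_{1^\perp}W\alpha^0)'\bar f/|\bar f|^2$, which satisfies $|\check v-v|\le\|\check L-L\|/|\bar f|$. Since $|\bar f|^2\ge m/2$ with probability tending to one, we conclude that $q^2(\check L)\ge a/20$ with probability at least $1/4$ for large $m$.

*The term $\psi(mn_{\rm c})$.* Let $r$ attain this maximum. As before we may assume $r\le\min(m,n)/4$. Put $a=\psi(mn_{\rm c})/64$. Using disjoint subsets of $\mathcal I$, construct as above an $m\times r$ matrix $V$ with $V'V=maI_r$ and $1_m'V=0$. Let $W^0$, $\alpha$ and $K^0$ ($r\times n$) be standard normal, and put $f=\alpha'e_1$. Define
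$$K=(K^0-\tau f')\Pi_{\mathcal J},\qquad B=VK,\qquad W=W^0+V\tau e_1',\qquad \xi=(\omega,K).$$
Admissibility follows by the same checks, with assays and genes exchanged. Now
$$Y=VK^0\Pi_{\mathcal J}+W^0\alpha+V\tau f'(I_n-\Pi_{\mathcal J})+\epsilon,\qquad L=P_{1^\perp}W^0\alpha+V\tau f' .$$
Apply Lemma 6 with $\mathcal S=(W^0,\alpha,K^0)$ and $v=V\tau$, noting that ${\rm E}\|G_l\|_F^2=n_{\rm c}ma/r\le1/64$. Take $\check v=(\check L-P_{1^\perp}W^0\alpha)f/|f|^2$. Since $|f|^2\ge n/2$ with probability tending to one, we again get $q^2(\check L)\ge a/20$ with probability at least $1/4$. This proves Theorem 2(a).

*Theorem 5(b).* As $m\le n$, it suffices to treat the terms $1/m$ and $\psi(nd)$. Let $\pi=mx$, a vector of signs.

For the first term, let $W$ and $\alpha$ be standard normal and put $B=\Pi_{\mathcal I}\pi\omega'/(4\sqrt m)$, where $\omega$ has independent random signs on $\mathcal J$ and zeros elsewhere. This law is admissible with $\xi=\omega$, because $B$ has rank one and $b_1=1$. We have
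$$\beta_x=\frac{|\mathcal I|}{m}\,\frac{\omega'}{4\sqrt m},\qquad |\beta_x|^2\ge\frac n{128\,m}.$$
Lemma 6, with $\mathcal S=(W,\alpha)$, gives the bound of order $1/m$.

For the second term, we may assume that the maximizing $r$ is at most $m/4$, since otherwise $\psi(nd)<4/m$. Use the construction for $\psi(nd)$ with these signs $\pi_i$. Then
$$\beta_x=x'\Pi_{\mathcal I}K^0V-(x'\Pi_{\mathcal I}f)\,v' .$$
The coefficient $x'\Pi_{\mathcal I}f$ is a function of $\mathcal S$. It has mean $|\mathcal I|/m\ge1/2$ and variance at most $1/m$, so it exceeds $1/3$ with probability tending to one. By Lemma 6, $n^{-1}|\check\beta-\beta_x|^2\ge a/90$ with probability at least $1/4$ for large $m$. ∎

### Proof of Theorem 2(b)

We keep the conventions of the preceding proof.

*The case $d<k$.* Let $W$, $\alpha^0$, $v\in\mathbb R^k$ and $\zeta\in\mathbb R^s$ be standard normal. Define
$$K=M\zeta-\Pi_{\mathcal I}Wv,\qquad B=K1_{\mathcal J}',\qquad\alpha=\alpha^0+v1_{\mathcal J}',\qquad\xi=(v,K).$$
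Given $\xi$, the $w_i$ and $\alpha_j$ are independent and normal. By (16), $w_i$ has covariance matrix $(I_k+vv')^{-1}$ for $i\in\mathcal I$, and the other covariance matrices are $I_k$. The matrix $B$ has rank one, is constant on replicate sets and vanishes on the controls. The quantities $|v|^2$, $|K|^2/m$ and the conditional fourth moment averages have bounded expectations. By Markov's inequality, the law is admissible for large $\kappa_0$. The data are
$$Y=W\alpha^0+\{M\zeta+(I_m-\Pi_{\mathcal I})Wv\}1_{\mathcal J}'+\epsilon .$$

Since $R'W$ has fewer than $k$ rows, there is a unit vector $z$, a measurable function of $W$, with $R'Wz=0$. Then $Wz$ is constant on replicate sets. Hence $(I_m-\Pi_{\mathcal I})Wz=M\eta$ for some $\eta$ with
$$|\eta|\le\|(I_m-\Pi_{\mathcal I})W\|_F=O_{\rm P}(1).$$
Write $v=v_\perp+\lambda z$, where $\lambda=z'v$. Condition on $W$, $\alpha^0$, $v_\perp$, $\zeta+\lambda\eta$ and $\epsilon$. These determine $Y$, while $\lambda$ remains normal with variance $1/(1+|\eta|^2)$.

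Under this conditioning, $L$ is a fixed matrix plus $\lambda P_{1^\perp}Wz1_{\mathcal J}'$. With probability tending to one,
$$\|P_{1^\perp}Wz1_{\mathcal J}'\|\ge\sigma_k(P_{1^\perp}W)\sqrt{n/2}\ge\sqrt{mn}/2 .$$
On this event, the values of $\lambda$ for which $q(\check L)<c$ lie in an interval of length $4c$. That interval has conditional probability at most $2c\sqrt{1+|\eta|^2}$. For small $c$, it follows that ${\rm P}\{q(\check L)\ge c\}\ge1/4$.

*The case $n_{\rm c}<k$.* Fix a vector $g\in\{-1,0,1\}^m$ supported on $\mathcal I$, with $1_m'g=0$ and $|g|^2\ge|\mathcal I|-1$. Let $W^0$, $\alpha$, $v\in\mathbb R^k$ and $\zeta\in\mathbb R^n$ be standard normal. Define
$$K=(\zeta'-v'\alpha)\Pi_{\mathcal J},\qquad B=gK,\qquad W=W^0+gv',\qquad\xi=(v,K).$$
This law is admissible by the same checks, and
$$Y=g\zeta'\Pi_{\mathcal J}+W^0\alpha+gv'\alpha(I_n-\Pi_{\mathcal J})+\epsilon .$$
Choose a unit vector $z$, a measurable function of $\alpha$, with $z'\alpha_{\rm c}=0$, and write $v=v_\perp+\lambda z$ as before. Given $W^0$, $\alpha$, $\zeta$, $v_\perp$ and $\epsilon$, the data are fixed and $\lambda$ is standard normal. The target is a fixed matrix plus $\lambda gz'\alpha$, and $\|gz'\alpha\|\ge|g|\,\sigma_k(\alpha)\ge\sqrt{mn}/2$ with probability tending to one. The same interval argument completes the proof. ∎

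## References

Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *Journal of the American Statistical Association* 116.

Cai, T., Cai, T. T. and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. *Journal of the American Statistical Association* 111.

Cao, Y. and Ma, Z. (2025). MoDaH achieves rate optimal batch correction. arXiv:2512.09259.

Engl, H. W., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Gagnon-Bartsch, J. A. and Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics* 13.

Gerard, D. and Stephens, M. (2021). Unifying and generalizing methods for removing unwanted variation based on negative controls. *Statistica Sinica* 31. arXiv:1705.08393.

Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. *Linear Algebra and its Applications* 261.

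Jacob, L., Gagnon-Bartsch, J. A. and Speed, T. P. (2016). Correcting gene expression data when neither the unwanted variation nor the factor of interest are observed. *Biostatistics* 17.

Jiang, J., Gagnon-Bartsch, J. A. and Speed, T. P. (2023). Building a theoretical foundation for combining negative controls and replicates. arXiv:2310.01918.

Leeb, W. (2021). Matrix denoising for weighted loss functions and heterogeneous signals. *SIAM Journal on Mathematics of Data Science* 3. arXiv:1902.09474.

Molania, R., Gagnon-Bartsch, J. A., Dobrovic, A. and Speed, T. P. (2019). A new normalization for Nanostring nCounter gene expression data. *Nucleic Acids Research* 47.

Molania, R. et al. (2023). Removing unwanted variation from large-scale RNA sequencing data with PRPS. *Nature Biotechnology* 41.

Nakatsukasa, Y. (2020). Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.

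Raskutti, G., Wainwright, M. J. and Yu, B. (2014). Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *Journal of Machine Learning Research* 15.

Schölkopf, B. et al. (2016). Modeling confounding by half-sibling regression. *Proceedings of the National Academy of Sciences* 113.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. *Probability Theory and Related Fields* 150. arXiv:0812.2432.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Annals of Statistics* 45.

Yan, Y. and Wainwright, M. J. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.
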